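# Error Exponents for Root Selection in Normal Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-deleted likelihood of Seo and Kim ranks the roots of a normal mixture likelihood equation after discarding $k$ terms at each root. We ask how far this can reduce the probability of selecting a spurious root, when the model is correctly specified and every local maximizer is a candidate. For a $p$-variate mixture with $m$ components the probability is exponentially small in the sample size $n$, and we bound its exponent from both sides.

Let $K$ be the Kullback–Leibler divergence from the true density to the mixtures with $m-1$ components. In regular families where one component becomes weak, so that $K\to0$, the bounds meet. For both likelihood-based and score-based deletion, the exponent is asymptotic to $K/\{2+\max(p-k,0)\}$. In this limit $k=p$ is optimal, and no criterion that deletes $o(n)$ terms exceeds $K/2$. When the weak component is a sufficiently narrow small cluster, a consistent distance-based criterion comes arbitrarily close to $K$, the limit for all consistent criteria.

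**Key words:** Deleted likelihood, Error exponent, Large deviations, Normal mixture, Spurious local maximizer.

## 1. Introduction

A normal mixture with unrestricted covariance matrices has an unbounded likelihood [12], so likelihood estimation requires a choice among the roots of the likelihood equation. Day [7] noticed that a few observations lying near a hyperplane can generate a local maximizer of their own. Such roots are called spurious [14]. Améndola et al. [1] gave explicit samples with many critical points arising from close pairs.

One remedy is to change the estimator, through constraints [10, 17] or a penalty [4]. Seo and Kim [15], building on [16], instead keep the roots and change their ranking. At each root they discard the $k$ observations with the largest likelihood terms, or with the largest scores. They studied consistency, recommended $p\le k\le p(m-1)$, and left the optimal choice of $k$ open. Kim and Seo [13] later applied deletion to choosing the number of components.

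In this article we compare criteria by the exponential rate at which the probability of a spurious selection vanishes. When one component is weak, the highest root has exponent about $K/(p+2)$. Each deletion lowers the denominator by one until $k=p$, and further deletions gain nothing to first order. The resulting ceiling $K/2$ applies to every criterion that agrees with the log likelihood to within $o(n)$ on compact sets. An example shows that a different kind of criterion can do almost twice as well.

Error exponents have been studied for order estimation [3, 9, 20] and for point estimation, where maximum likelihood need not attain Bahadur's bound [2, 11]. We know of no earlier result of this kind for selection among mixture roots. We use the classical change of measure and Chernoff bounds [2, 5]. The device of setting aside the observations near a degenerate component comes from [4, 17]. The new feature is that a bounded number of observations can determine the exponent.

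Section 2 presents two examples, and Section 3 defines the criteria and their exponents. Section 4 states the results, Section 5 evaluates them in a simple case, and Section 6 discusses their limits. Proofs are in the Appendix.

## 2. Motivating examples

Let $g_\xi$ be a normal mixture with $m-1$ distinct components, with $\xi$ near $\xi_0$, and write $g_0=g_{\xi_0}$. Each example adds a component whose strength is measured by $\varepsilon$.

**Example 1 (a small cluster).** Let $h_*$ be a normal density that is not a component of $g_0$. Suppose its covariance matrix is at most that of some component of $g_0$, in the positive semidefinite order. Put $f_{\varepsilon,\xi}=(1-\varepsilon)g_\xi+\varepsilon h_*$.

**Example 2 (overlapping components).** Obtain $f_{\varepsilon,\xi}$ by splitting the first component $N(\mu,\Sigma)$ of $g_\xi$ into two parts of equal weight. The parts are either $N(\mu\pm\tau v,\Sigma-\tau^2vv')$ with $\varepsilon=\tau^4$, or $N(\mu,\Sigma\pm\tau\Delta)$ with $\varepsilon=\tau^2$. The vector $v$ and the symmetric matrix $\Delta$ are fixed and nonzero.

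A heuristic calculation, not used in the proofs, explains the constants. With probability about $e^{-nt}$, some $p+1$ observations lie within $e^{-nt}$ of a hyperplane. A component placed on them produces $p+1$ terms of size $nt$, of which $p+1-k$ survive deletion when $k\le p$.

The other observations can also be atypical. Moving their distribution a fraction $1-u$ of the way towards the smaller model costs $(1-u)^2K$ in the exponent and cuts the lead of the good root to $nu^2K$. The total cost of a spurious selection is then
$$(1-u)^2K+\frac{u^2K}{p+1-k},$$
whose minimum is $K/(p+2-k)$. A flat cluster of $r$ points costs $(r-p)t$ and returns $(r-k)t$. Large clusters therefore return about one unit per unit of cost whatever $k$ is, and the improvement stops at $k=p$.

## 3. Selection criteria and error exponents

Let $\Gamma^l$ be the parameter space of $l$-component normal mixtures on $\mathbb R^p$, with positive weights and positive definite covariance matrices. Let $\mathcal M_l$ be the corresponding set of densities. The *order* of a mixture is the least $l$ for which it belongs to $\mathcal M_l$. For $\theta\in\Gamma=\Gamma^m$ write $f_\theta=\sum_a\pi_a\phi_a$, where $\phi_a$ is the $N(\mu_a,\Sigma_a)$ density.

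The sample $X_1,\dots,X_n$ is drawn independently from a density $f_0$ of order $m\ge2$. Put $\ell_i(\theta)=\log f_\theta(X_i)$ and $\ell=\sum_i\ell_i$. With $\mathrm{KL}(q,g)=\int q\log(q/g)$, define
$$K_l(q)=\inf_{g\in\mathcal M_l}\mathrm{KL}(q,g),\qquad K=K_{m-1}(f_0),\qquad K'=\inf_{g\in\mathcal M_{m-1}}\mathrm{KL}(g,f_0).$$
The candidate set $Q_n\subset\Gamma$ is any set of roots that contains all local maximizers of $\ell$.

### 3.1. Criteria

A criterion is a data-dependent function $\Lambda_n$ on $\Gamma$, with larger values preferred. A *$k$-deleted criterion* has the form
$$\Lambda_n(\theta)=\sum_{i\notin D(\theta)}\ell_i(\theta),\qquad |D(\theta)|=k.$$
The *likelihood-based* version of [15] deletes the $k$ largest terms. The *score-based* version deletes the $k$ terms whose gradients with respect to $(\pi_1,\dots,\pi_{m-1},\mu_a,\operatorname{vech}\Sigma_a)$ have the largest Euclidean norms. Ties are broken arbitrarily. For $k=0$ both versions select the highest root.

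Call a criterion *likelihood-equivalent* if $\sup_B|\Lambda_n-\ell|/n\to0$ in probability for every compact $B\subset\Gamma$, under sampling from any finite normal mixture. On $B$ we have $|\ell_i|\le C(1+|X_i|^2)$. By the Cauchy–Schwarz inequality, deleting $k_n=o(n)$ terms by any rule is therefore likelihood-equivalent. So is adding a penalty that is $o(n)$ on compact sets.

Call a criterion *consistent* if the following holds under every density of order $m$. For each neighbourhood of the relabellings of the true parameter, with probability tending to one, some candidate inside it strictly outranks all candidates outside it.

### 3.2. Error exponents

Following [14], we regard a root as spurious if it is close to the boundary of $\Gamma$. Let
$$\Gamma_\eta=\{\theta:\ \pi_a\ge\eta,\ \ |\mu_a|\le\eta^{-1},\ \ \eta I\preceq\Sigma_a\preceq\eta^{-1}I\ \text{ for all }a\}.$$
The failure event $F_n(\eta)$ is that no member of $Q_n\cap\Gamma_\eta$ strictly outranks every member of $Q_n\setminus\Gamma_\eta$. This event shrinks as $\eta$ decreases. Define
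$$E^-=\lim_{\eta\downarrow0}\liminf_{n\to\infty}-\frac1n\log P\{F_n(\eta)\},$$
and define $E^+$ with $\limsup$ in place of $\liminf$. Larger exponents are better.

## 4. Error exponents of $k$-deleted maximum likelihood estimators

### 4.1. Bounds for an arbitrary mixture

The first theorem bounds the failure probability from below.

**Theorem 1.** *Let $q$ be any normal mixture of order $m$.*

*(a) Every likelihood-equivalent criterion satisfies $E^+\le \mathrm{KL}(q,f_0)+K_{m-1}(q)$.*

*(b) Fix $1\le j\le m-1$ and $k\le pj$. Every $k$-deleted criterion satisfies*
$$E^+\le \mathrm{KL}(q,f_0)+\frac{K_{m-j}(q)}{p+1-k/j}.$$

**Proof.** See Appendix A.2.

The next theorem goes in the opposite direction. It needs neither the truncation nor the compactness assumption that [15] imposes for score-based deletion.

**Theorem 2.** *Fix $k$ and use either criterion of Seo and Kim. Put $\lambda_j=1+(pj-k)_+$, except that $\lambda_j=1+pj$ for the score-based criterion when $j\ge2$. For $1\le j\le m-1$, choose $f_j\in\mathcal M_m$ and $s_j\in(0,1)$ such that $s_j\le1/\lambda_j$ and $f_0f_j^{-s_j}\le Ce^{-c|x|^2}$ for some $C,c>0$. Then*
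$$E^-\ \ge\ \min_{1\le j\le m-1}\ \inf_{g\in\mathcal M_{m-j}}\ -\log\int f_0\,(g/f_j)^{s_j}.$$
*The right side is positive when every $f_j$ equals $f_0$.*

**Proof.** See Appendix A.3.

These bounds give a precise role to the upper end $p(m-1)$ of the recommended range.

**Corollary 1.** *Fix a mixture $f_*$ of order $m$, and form $f_0$ on $\mathbb R^p$ by appending independent standard normal coordinates. Use likelihood-based deletion with $k=k(p)$. Then $E^-$ and $E^+$ stay bounded away from zero as $p\to\infty$ if and only if $p(m-1)-k(p)$ is bounded above.*

**Proof.** Suppose $p(m-1)-k\le c$ with $c\ge0$. Apply Theorem 2 with $f_j=f_0$ and $s_j=s=1/(2+c)$. By Hölder's inequality, passing to the marginals in the original coordinates can only increase $\int f_0^{1-s}g^s$. This gives a positive bound free of $p$.

Conversely, for $k\le p(m-1)$, Theorem 1(b) with $q=f_0$ gives $E^+\le K_1(f_*)/\{p+1-k/(m-1)\}$. This tends to zero along any sequence on which $p(m-1)-k\to\infty$. ∎

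### 4.2. The sharp constant for a weak component

Let $V$ be the score vector of $g_\xi$ at $\xi_0$, and let $\mathcal T$ be the span of its coordinates. We use the norm $\|a\|^2=\frac12\int a^2g_0$.

**Assumption 1.** The densities $f_{\varepsilon,\xi}$ have order $m$ for small $\varepsilon>0$, and $f_{0,\xi}=g_\xi$. Put $R=f_{\varepsilon,\xi}/g_0$ and $\rho=\varepsilon+|\xi-\xi_0|$.

(i) For some $U\notin\mathcal T$, we have $R=1+\varepsilon U+(\xi-\xi_0)'V+o(\rho)$ pointwise as $\rho\to0$.

(ii) For each $\delta>0$ there is $C$ such that, for all $x$ and all small $\rho$,
$$|R(x)-1|\le C\rho\, e^{\delta|x|^2},\qquad R(x)\ge C^{-1}e^{-\delta|x|^2}.$$

Examples 1 and 2 satisfy this assumption (Appendix A.4). Write $U=d+b'V$ with $d\perp\mathcal T$.

**Theorem 3.** *Under Assumption 1, let $f_0=f_{\varepsilon,\xi_0}$ and let $\varepsilon\to0$. Then $K\sim K'\sim\varepsilon^2\|d\|^2$, and the following hold.*

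*(a) For every fixed $k\ge0$, both the likelihood-based and the score-based criterion satisfy*
$$\lim_{\varepsilon\to0}\frac{E^-}{K}=\lim_{\varepsilon\to0}\frac{E^+}{K}=\frac1{2+(p-k)_+}.$$

*(b) Every likelihood-equivalent criterion satisfies $\limsup_{\varepsilon\to0}E^+/K\le1/2$.*

**Proof.** See Appendix A.4.

In this limit, the lower end $k=p$ of the recommended range is thus the smallest optimal number of deletions.

### 4.3. A criterion that exceeds the ceiling

Let $P_n$ be the empirical law, $P_\theta$ the law with density $f_\theta$, and $\varrho\le1$ the Prokhorov distance. Let $\eta(\theta)$ be the largest $\eta$ with $\theta\in\Gamma_\eta$, and put
$$\Lambda_n^*(\theta)=-\varrho(P_\theta,P_n)/\eta(\theta).$$
Choosing a root by its distance from the empirical law is an old idea; see Clarke [6]. The divisor requires a root near the boundary to fit correspondingly well.

**Theorem 4.** *(a) Every consistent criterion satisfies $E^+\le K'$.*

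*(b) The criterion $\Lambda_n^*$ is consistent. In Example 1, fix $g_0$, $\mu_*$ and $\gamma>0$, and let $h_*$ be the $N(\mu_*,\sigma^2I)$ density. For every sufficiently small $\sigma$, this criterion satisfies $\liminf_{\varepsilon\to0}E^-/K\ge1-\gamma$.*

**Proof.** See Appendix A.5.

## 5. Numerical examples

Table 1 evaluates Theorem 3(a) in the three dimensions simulated in [15].

**Table 1.** Limit of $E^\pm/K$ for either deletion rule.

| | $k=0$ | $k=1$ | $k=2$ | $k\ge5$ |
|---|---|---|---|---|
| $p=1$ | 1/3 | 1/2 | 1/2 | 1/2 |
| $p=2$ | 1/4 | 1/3 | 1/2 | 1/2 |
| $p=5$ | 1/7 | 1/6 | 1/5 | 1/2 |

For the location split in Example 2, take $g_0$ standard normal and $|v|=1$. Then $d=-(y^4-6y^2+3)/12$ with $y=v'x$, so $K\sim\tau^8/12$. In two dimensions the exponent is asymptotic to $\tau^8/48$ without deletion, $\tau^8/36$ with one deletion, and $\tau^8/24$ with two or more.

## 6. Discussion

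With one weak component, deletion multiplies the exponent of the highest root by at most $(p+2)/2$, and $p$ deletions achieve this factor. Any further first-order gain requires a criterion that is not likelihood-equivalent. For narrow small clusters, almost another factor of two is available.

The constants are exact only as the component becomes weak. For a fixed mixture we have bounds, and the exact exponent remains open. We also do not know whether $K$ is attainable for overlapping components.

Exponents ignore subexponential factors, so they do not explain the advantage of score-based deletion in the simulations of [15]. Finally, our candidate set contains every local maximizer. An EM search from a few starting values may miss the roots constructed in Theorem 1.

## APPENDIX: PROOFS

Upper bounds hold for outer probability and lower bounds for inner probability. We use four standard facts.

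**(F1)** Normal mixtures are identifiable [19]. Nonzero polynomial multiples of distinct normal densities are linearly independent.

**(F2)** Under sampling from a normal mixture $q$, $\ell(\theta)/n\to\int q\log f_\theta$ almost surely, uniformly on compact sets.

**(F3)** Events whose $q$-probability tends to one have $f_0$-probability at least $\exp\{-n\,\mathrm{KL}(q,f_0)-o(n)\}$.

**(F4)** Let $G_\theta(x)>0$ be continuous in $\theta$ on a compact set, with an $f_0$-integrable envelope. Then
$$P\Big\{\prod_iG_\theta(X_i)\ge1\text{ for some }\theta\Big\}\le\Big(\sup_\theta\int f_0G_\theta+o(1)\Big)^n.$$
This is Markov's inequality combined with Wald's covering argument [18].

### A.1. Preliminary lemmas

**Lemma 1.** *(a) Every sequence of mixtures $g_n$ with parameters in $\Gamma^l$ has a subsequence along which either the parameters converge in $\Gamma^l$, or $g_n\to\beta g$ almost everywhere with $0\le\beta\le1$ and $g\in\mathcal M_{l-1}$. For $l=1$ the second limit is zero. In both cases one may pass to the limit in $\int\Psi g_n^s$, for $0<s<1$ and $\Psi\in L^{1/(1-s)}$.*

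*(b) If $q$ is a normal mixture of order at least $l$, then $B=\{\xi\in\Gamma^l:\mathrm{KL}(q,g_\xi)\le K_l(q)+\gamma\}$ is compact for some $\gamma>0$.*

**Proof.** (a) Take a subsequence along which the weights converge and each component either converges or leaves every compact set. Along a further subsequence, a component of the second kind either puts vanishing mass on bounded sets or concentrates on slabs of vanishing width. It tends to zero locally in measure, so we may assume it does so almost everywhere. Since $g_n^s$ is bounded in $L^{1/s}$, it also converges weakly there.

(b) Otherwise some minimizing sequence leaves every compact set, and we may assume $g_n\to\beta g$ as in (a). Fatou's lemma, applied to $q\log(q/g_n)-q+g_n\ge0$, gives $\beta>0$ and
$$K_l(q)\ge \mathrm{KL}(q,g)-\log\beta-1+\beta\ge\mathrm{KL}(q,g).$$
As $q\ne g$, a narrow normal density $\phi$ centred where $q>g$ has $\int q\phi/g>1$. For small $t>0$, the density $(1-t)g+t\phi\in\mathcal M_l$ then has smaller divergence than $g$, a contradiction. ∎

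The divergence equals $K_l(q)+\gamma$ on $\partial B$. By (F2), with $q$-probability tending to one, the maximum of the $l$-component log likelihood over $B$ exceeds its maximum over $\partial B$ by a positive multiple of $n$.

**Lemma 2.** *If $0\le\Psi(x)\le Ce^{-c|x|^2}$, there is $C_1$ such that, for all $r\ge p+1$ and $v>0$,*
$$\int\mathbf 1\{\operatorname{vol}\operatorname{conv}(x_1,\dots,x_r)\le v\}\prod_i\Psi(x_i)\,dx_i\le C_1^r\,v^{r-p}.$$

**Proof.** After rescaling, we may take $\Psi$ to be the standard normal density. The volume of a simplex with $p+1$ such vertices is distributed as a constant times $\chi_1\cdots\chi_p$, with independent chi variables. Here $\chi_1$ has a bounded density and the others have integrable reciprocals. Hence the volume is at most $v$ with probability $O(v)$.

For general $r$, choose a simplex of largest volume, in at most $2^r$ ways. Every other point has barycentric coordinates in $[-1,1]$ relative to it. Given the simplex, each of these $r-p-1$ points is confined to a set of volume $O(v)$. ∎

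### A.2. Proof of Theorem 1

Fix $\eta$.

**(a)** Take $G>K_{m-1}(q)$ and $g\in\mathcal M_{m-1}$ with $\mathrm{KL}(q,g)<G$. Let $\psi$ be the $N(0,\delta^2I)$ density with $\delta^p=e^{-G/\beta}$, and put $q_\beta=(1-\beta)q+\beta\psi$. As $\beta\to0$ we have $\beta\int\psi\log\psi\to G$. Convexity gives
$$\mathrm{KL}(q_\beta,f_0)\le\mathrm{KL}(q,f_0)+G+o(1).$$
Moreover,
$$\int q_\beta\log\{(1-\beta)g+\beta\psi\}\ge\int q\log g+G-o(1),$$
whereas
$$\sup_{\Gamma_\eta}\int q_\beta\log f_\theta\le\int q\log q+o(1).$$
For small $\beta$, the supremum of $\int q_\beta\log f_\theta$ over $\Gamma$ therefore strictly exceeds that over $\Gamma_\eta$.

The order of $q_\beta$ is at least $m$. By Lemma 1(b), with $q_\beta$-probability tending to one, some local maximizer in a fixed compact set exceeds $\sup_{\Gamma_\eta}\ell$ by a positive multiple of $n$. A likelihood-equivalent criterion ranks it above all of $\Gamma_\eta$, so $F_n(\eta)$ occurs. Apply (F3), and let $\beta\to0$ and $G\downarrow K_{m-1}(q)$.

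**(b)** Take $t>K_{m-j}(q)/\{j(p+1)-k\}$ and put $\delta=e^{-nt}$. Divide the first $j(p+1)$ observations into $j$ blocks of equal size, and let $e_1,\dots,e_p$ be the standard basis.

Require the first $p$ points of block $a$ to lie within a small fixed distance of
$$5ae_p,\quad 5ae_p+e_1,\quad\dots,\quad 5ae_p+e_{p-1},$$
respectively. They span a hyperplane $H_a$. Require the last point to lie within distance one of $5ae_p$, at a distance between $\delta/2$ and $\delta$ from $H_a$. These conditions have probability at least $(c\delta)^j$, and they keep each $H_a$ at distance at least one from the other blocks.

Let $B$ be the set in Lemma 1(b) for $l=m-j$. Require each remaining observation $Y$ to have norm at most $\log n$ and distance at least $n^{-2}$ from every $H_a$. Also require (F2) to hold for these observations on $B$ and on $\Gamma_\eta$, with an error tending slowly to zero. Under $q$ these requirements have probability tending to one, uniformly in the blocks. By (F3), the whole event has probability at least
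$$\exp[-n\{\mathrm{KL}(q,f_0)+jt\}-o(n)].\tag{A.1}$$

We now construct a local maximizer on this event. Let $\bar x_a$ and $\hat\Sigma_a$ be the maximum likelihood mean and covariance of block $a$. Then $\det\hat\Sigma_a\asymp\delta^2$, and the variance normal to $H_a$ is at most $\delta^2$. Define $B_a$ by
$$\tfrac12\le\frac{n\pi_a}{p+1}\le2,\qquad|\hat\Sigma_a^{-1/2}(\mu_a-\bar x_a)|\le1,\qquad\tfrac12\hat\Sigma_a\preceq\Sigma_a\preceq2\hat\Sigma_a.$$
On $B_a$, the density $\phi_a$ is of order $1/\delta$ at the points of block $a$ and is at most $e^{-1/\delta}$ at all other observations. On $B$, the density $g_\xi$ lies between $e^{-C\log^2n}$ and $C$ at every observation.

Consequently, for $f_\theta=(1-\sum_{a\le j}\pi_a)g_\xi+\sum_{a\le j}\pi_a\phi_a$, uniformly on $B\times\prod_aB_a$,
$$\ell(\theta)=\sum_Y\log g_\xi(Y)+\sum_{a\le j}\Big[(p+1)\log\pi_a-n\pi_a+\sum_{x\in\text{block }a}\log\phi_a(x)\Big]+o(1).$$
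Each bracket is uniquely maximized at $((p+1)/n,\bar x_a,\hat\Sigma_a)$. By affine equivariance it is smaller on $\partial B_a$ by a fixed positive amount. The first sum falls short of its maximum by a multiple of $n$ on $\partial B$. A maximizer $\tilde\theta$ of $\ell$ on the product is therefore interior, and so it belongs to $Q_n$.

At $\tilde\theta$ the block terms equal $nt+O(\log n)$, and the other terms are bounded above. Whichever $k$ terms are deleted,
$$\Lambda_n(\tilde\theta)/n\ge\int q\log q-K_{m-j}(q)+\{j(p+1)-k\}t-o(1).$$
On $\Gamma_\eta$ every term is $O(\log^2n)$, so $\Lambda_n/n\le\int q\log q+o(1)$ there. Thus $F_n(\eta)$ occurs. Let $t$ decrease to its lower limit in (A.1). ∎

### A.3. Proof of Theorem 2

We work on the event that all three of the following hold:

- $\max_i|X_i|\le n$;
- every $p+1$ observations have a convex hull of volume at least $e^{-n^2}$;
- every $\lceil n^{2/3}\rceil$ observations have a convex hull of volume greater than $e^{-\sqrt n/2}$.

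By Lemma 2 and a union bound, its complement has probability at most $\exp(-cn^{7/6})$. Throughout, $n$ is large.

**Step 1: the structure of a root.** Put
$$t_a=-\tfrac12\log\det\Sigma_a,\qquad z_{ia}=\Sigma_a^{-1/2}(X_i-\mu_a),\qquad w_{ia}=\frac{\pi_a\phi_a(X_i)}{f_\theta(X_i)},\qquad\nu_{ia}=\frac{w_{ia}}{n\pi_a}.$$
The likelihood equations read
$$\sum_i\nu_{ia}=1,\qquad\sum_i\nu_{ia}z_{ia}=0,\qquad\sum_i\nu_{ia}z_{ia}z_{ia}'=I.\tag{A.2}$$
Hence $|\mu_a|\le n$ and $\Sigma_a\preceq n^2I$. Each $i$ has $w_{ia}\ge1/m$ for some $a$. For that $a$ we have $\pi_a\ge1/(mn)$ and $|z_{ia}|^2\le mn$, so $f_\theta(X_i)\ge e^{-mn}$.

Now fix any $a$ and put $L^2=8\{(t_a)_++mn\}$. When $|z_{ia}|>L$,
$$\nu_{ia}\le n^{-1}e^{t_a+mn-|z_{ia}|^2/2}\le n^{-1}e^{-3|z_{ia}|^2/8}.$$
Suppose all the $z_{ia}$ of norm at most $L$ lay on a hyperplane $v'z=y$ with $|v|=1$. Then (A.2) would give
$$1+y^2=\sum_i\nu_{ia}(v'z_{ia}-y)^2\le(1+y^2)\sum_{|z_{ia}|>L}\nu_{ia}(1+|z_{ia}|^2)<1+y^2,$$
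which is impossible. So at least $p+1$ observations have $|z_{ia}|\le L$. Their hull has volume at most $CL^pe^{-t_a}$, which forces $t_a\le2n^2$ and $L\le n^2$.

Thus $S_a=\{i:|z_{ia}|\le n^2\}$ has at least $p+1$ members. Also $\phi_a(X_i)\le e^{-n^4/3}$ for $i\notin S_a$, and
$$\operatorname{vol}\operatorname{conv}\{X_i:i\in S_a\}\le Cn^{2p}e^{-t_a}.\tag{A.3}$$

Call component $a$ *thin* if $t_a\ge\sqrt n$. By (A.3), a thin component has $|S_a|\le n^{2/3}$. Since the sets $S_a$ cover the sample, the number $j$ of thin components is at most $m-1$. Every other component has $\Sigma_a\succeq e^{-3\sqrt n}I$.

**Step 2: the effect of deletion.** Label the thin components so that $t_1\ge\dots\ge t_j$, and put
$$J_a=S_a\setminus\bigcup_{a'<a}S_{a'},\qquad J=\bigcup_{a\le j}J_a,\qquad T=\sum_{a\le j}(|J_a|-p)_+\,t_a.$$
For $i\in J_a$, every component density at $X_i$ is at most $e^{t_a}$, so $\ell_i\le t_a$. If $j\ge1$, then $T\ge t_1$ because $|J_1|\ge p+1$. We claim that, for some set $D$ of $k$ indices,
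$$\Lambda_n(\theta)\le\sum_{i\notin J\cup D}\ell_i(\theta)+\lambda_jT+O(\sqrt n).\tag{A.4}$$
For $j=0$ we set $\lambda_0=1$, and the claim is immediate. Otherwise, mark $\min(|J_a|,p)$ indices in each $J_a$. Any collection of unmarked terms in $J$ sums to at most $T$.

The likelihood-based criterion is the minimum over all deletion sets. Choose $D$ to contain as many marked indices as possible. The remaining marked terms contribute at most $(pj-k)_+t_1$, which proves (A.4).

For the score-based criterion take $D=D(\theta)$. If $j\ge2$, the retained marked terms contribute at most $pjt_1$, as required. If $j=1$ and $D\subset J$, the retained terms in $J$ sum to at most $(|J|-k)t_1\le\lambda_1T$.

It remains to treat $j=1$ with $D\not\subset J$. The derivatives of $\ell_i$ in the weights are at most $n$ in absolute value, since $\nu_{ia}\le1$. With $y=\Sigma_a^{-1}(X_i-\mu_a)$, the other derivatives are, up to fixed factors, the entries of $w_{ia}y$ and $w_{ia}(yy'-\Sigma_a^{-1})$. For $i\notin J$ we have $w_{i1}\le e^{mn-n^4/3}$, and Step 1 bounds the score norm by $e^{7\sqrt n}$. One such index was deleted, so every retained index obeys the same bound.

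On the other hand, the largest eigenvalue $M$ of $\Sigma_1^{-1}$ is at least $e^{2t_1/p}$. Either $|y|^2\ge M/2$, or $yy'-\Sigma_1^{-1}$ has operator norm at least $M/2$. So $w_{i1}>1/2$ implies a score norm of at least $ce^{t_1/p}$.

If $t_1>8p\sqrt n$, every retained index therefore has $w_{i1}\le1/2$, and hence $f_\theta(X_i)\le2e^{\sqrt n}$. If $t_1\le8p\sqrt n$, every term in $J$ is at most $8p\sqrt n$. In both cases the retained marked terms contribute at most $8p^2\sqrt n$. This completes the proof of (A.4).

**Step 3: the probability bound.** Take $\eta$ so small that every $f_j$ has a parameter in $\Gamma_\eta$, and let $\bar\theta$ maximize $\ell$ on $\Gamma_\eta$. If $\bar\theta$ is interior, it belongs to $Q_n$. The terms $\ell_i$ are bounded above on $\Gamma_\eta$, so $F_n(\eta)$ then provides a root $\theta\notin\Gamma_\eta$ with
$$\Lambda_n(\theta)\ge\ell(\bar\theta)-O(1)\ge\sum_i\log f(X_i)-O(1).\tag{A.5}$$
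Here we take $(f,s)=(f_j,s_j)$ if $\theta$ has $j\ge1$ thin components, and $(f,s)=(f_1,s_1)$ if $j=0$. If $\bar\theta$ is on the boundary, treat $\bar\theta$ itself as a case with $j=0$ and no deletion.

Let $g$ be the weighted sum of the components that are not thin. For $j\ge1$ it belongs to $\mathcal G_j=\{\beta h:0<\beta\le1,\ h\in\mathcal M_{m-j}\}$. For $j=0$ it belongs to $\mathcal G_0=\{f_\theta:\theta\notin\operatorname{int}\Gamma_\eta\}$. Put
$$\Psi=f_0f^{-s},\qquad A_j=\sup_{g\in\mathcal G_j}\int\Psi g^s.$$
On the range allowed by Step 1, $g(x)$ is Lipschitz in its parameters with constant $e^{O(\sqrt n)}$, uniformly in $x$. Hence a deterministic list of $e^{O(\sqrt n)}$ members of $\mathcal G_j$ contains some $\tilde g$ with $f_\theta(X_i)\le\tilde g(X_i)+2/n$ for all $i\notin J$.

There are $e^{o(n)}$ choices of $\tilde g$, $D$, the sets $J_a$ and the integers $\lfloor t_a\rfloor$. Fix one choice. Let $\bar T$ be $T$ computed with $\lfloor t_a\rfloor$, so that $T=\bar T+o(n)$. Then (A.4) and (A.5) imply
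$$\prod_{i\notin J\cup D}\Big(\frac{\tilde g(X_i)+2/n}{f(X_i)}\Big)^s\prod_{i\in J\cup D}f(X_i)^{-s}\ \ge\ e^{-s\lambda_j\bar T-o(n)}.$$
Multiply the left side by the indicator that each $J_a$ has a hull of volume at most $Cn^{2p}e^{-\lfloor t_a\rfloor}$, as (A.3) requires. The sets $J_a$ are disjoint. By independence and Lemma 2, the product has expectation at most
$$\{A_j+o(1)\}^{n-|J\cup D|}\,e^{-\bar T+o(n)}.$$
Since $s\lambda_j\le1$, Markov's inequality and a union bound give
$$P\{F_n(\eta)\}\le e^{o(n)}\max_{0\le j<m}A_j^n.$$

Lemma 1(a) shows that $\limsup_{\eta\downarrow0}A_0\le A_1$, which proves the stated bound. If $f_j=f_0$, the same lemma shows that $A_j$ is attained. Hölder's inequality then gives $A_j<1$, because $f_0\notin\mathcal M_{m-1}$. ∎

### A.4. Proof of Theorem 3

We first check the examples. For every $\delta>0$, normal densities sufficiently near a fixed $\phi$ are at least $C^{-1}e^{-\delta|x|^2}\phi$. Their parameter derivatives of any fixed order are bounded by $Ce^{\delta|x|^2}\phi$. In Example 1 we also have $h_*/g_0\le Ce^{C|x|}$, and $U=h_*/g_0-1$. In Example 2, the split component has the Taylor expansion
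$$\phi-\frac{\tau^4}{12}(v'\nabla)^4\phi+O(\tau^6)\qquad\text{or}\qquad\phi+\frac{\tau^2}8(\nabla'\Delta\nabla)^2\phi+O(\tau^4).$$
The derivative bounds give the expansion in (i) and the bounds in (ii). The coordinates of $g_0V$ are combinations of the components of $g_0$ with polynomial coefficients of degree at most two. By (F1) they are linearly independent, and $U\notin\mathcal T$ in both examples.

**Lemma 3.** *Let $\rho\to0$, and let $h_1,\dots,h_r$ be densities depending on $\rho$. Suppose each ratio $h_i/g_0$ obeys the bounds in Assumption 1(ii), and $(h_i/g_0-1)/\rho\to a_i$ pointwise. For fixed real numbers $s_i$ summing to one,*
$$\mathrm{KL}(h_1,h_2)=\rho^2\|a_1-a_2\|^2+o(\rho^2),$$
$$-\log\int\prod_ih_i^{s_i}=\rho^2\Big\{\sum_is_i\|a_i\|^2-\Big\|\sum_is_ia_i\Big\|^2\Big\}+o(\rho^2).$$
*Both leading terms are unchanged by a common translation of the $a_i$.*

**Proof.** The functions $y_1\log(y_1/y_2)-y_1+y_2$ and $\prod_iy_i^{s_i}-\sum_is_iy_i$ vanish with their gradients at $(1,\dots,1)$. Substitute $y_i=h_i/g_0$ and divide by $\rho^2$. Taylor's theorem gives the pointwise limits
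$$\tfrac12(a_1-a_2)^2\qquad\text{and}\qquad\tfrac12\Big\{\Big(\sum_is_ia_i\Big)^2-\sum_is_ia_i^2\Big\}.$$
It also gives an envelope $Ce^{\delta|x|^2}$ with $\delta$ arbitrarily small. Integrate against $g_0$ by dominated convergence. ∎

For $0\le u\le1$ put $q_u=f_{u\varepsilon,\ \xi_0+(1-u)\varepsilon b}$, so that $q_1=f_0$ and $q_0\in\mathcal M_{m-1}$. For $\xi$ near $\xi_0$ put $v=(\xi-\xi_0-\varepsilon b)'V$. After subtraction of $\varepsilon b'V$, the first-order terms of $q_u/g_0$ and $g_\xi/g_0$ are $u\varepsilon d$ and $v$, which are orthogonal.

Lemma 3, applied along subsequences with $\rho=\varepsilon+\|v\|$, shows that both $\mathrm{KL}(f_0,g_\xi)$ and $\mathrm{KL}(g_\xi,f_0)$ equal
$$(\varepsilon^2\|d\|^2+\|v\|^2)\{1+o(1)\}.$$
Near-minimizers of either divergence tend to $g_0$ in $L^1$, by Pinsker's inequality. By Lemma 1(a) and (F1), their parameters tend to $\xi_0$ after relabelling. Hence $K\sim K'\sim\varepsilon^2\|d\|^2$.

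**Upper bound.** For fixed $u\in(0,1)$, Lemma 3 gives
$$\mathrm{KL}(q_u,f_0)\sim(1-u)^2K,\qquad K_{m-1}(q_u)\le\mathrm{KL}(q_u,q_0)\sim u^2K.$$
Theorem 1(a) with $q=q_{1/2}$ proves part (b), and also the upper bound in (a) when $k\ge p$.

Put $\lambda=1+(p-k)_+$. For $k<p$, use Theorem 1(b) with $j=1$, $q=q_u$ and $u=\lambda/(1+\lambda)$. This gives
$$\limsup_{\varepsilon\to0}E^+/K\le(1-u)^2+u^2/\lambda=1/(1+\lambda).$$

**Lower bound.** Fix $0<s<1/\lambda$ and $u=1/(1+s)$. In Theorem 2 take $(f_1,s_1)=(q_u,s)$. By Assumption 1, $f_0q_u^{-s}$ has the required tail bound for small $\varepsilon$, and it tends to $g_0^{1-s}$ in $L^{1/(1-s)}$.

Thus $\int f_0(g/q_u)^s-\int g_0^{1-s}g^s\to0$ uniformly over densities $g$. By Lemma 1(a) and the equality case of Hölder's inequality, near-maximizers over $\mathcal M_{m-1}$ are of the form $g_\xi$ with $\xi\to\xi_0$. Lemma 3 with exponents $(1,-s,s)$ gives
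$$-\log\int f_0(g_\xi/q_u)^s=\frac{s}{1+s}\,\varepsilon^2\|d\|^2+s(1-s)\|v\|^2+o(\varepsilon^2+\|v\|^2).$$
The term $j=1$ in Theorem 2 is therefore at least $\{s/(1+s)-o(1)\}K$.

For $j\ge2$ take $f_j=f_0$ and $s_j=1/(1+pm)$. By the same uniform convergence, these terms have positive limits, because $g_0\notin\mathcal M_{m-2}$. Since $K\to0$, they do not affect the bound. Let $s\uparrow1/\lambda$. ∎

### A.5. Proof of Theorem 4

**(a)** Given $g\in\mathcal M_{m-1}$, choose a mixture $\psi$ of new components so that $q=(1-\beta)g+\beta\psi$ has order $m$. For $\beta<\eta$, its parameters lie outside $\Gamma_\eta$. Consistency implies that $F_n(\eta)$ has $q$-probability tending to one. Apply (F3) and convexity of the divergence, let $\beta\to0$, and take the infimum over $g$.

**(b)** We begin with a fact about weak limits. If $\theta_n$ leaves every compact set and $P_{\theta_n}$ has an absolutely continuous weak limit, then that limit lies in $\mathcal M_{m-1}$. Indeed, along a subsequence the weights converge. The components with positive limiting weight are tight, and their limits are nondegenerate by absolute continuity. So some weight must vanish.

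**Consistency.** By this fact and (F1), $\varrho(P_\theta,P_{\theta_0})$ is bounded away from zero outside any neighbourhood of the relabellings of a true parameter $\theta_0$. By (F2) on small compact neighbourhoods, some sequence of local maximizers tends to $\theta_0$ in probability. Along it $\Lambda_n^*\to0$. Since $\eta(\theta)\le1$, the criterion is consistent.

**Reduction to existence.** Let $N_n(\eta_1)$ be the event that $\Gamma_{\eta_1}$ contains no local maximizer. For $\eta<\eta_1$, the event $F_n(\eta)\setminus N_n(\eta_1)$ implies that $P_n$ belongs to the weak closure $\mathcal C_\eta$ of
$$\{P:\ \varrho(P,P_\theta)\le\eta/\eta_1\text{ for some }\theta\notin\Gamma_\eta\}.$$
Sanov's theorem [8, Section 6.2] bounds the probability of this event by $\exp\{-n\inf_{\mathcal C_\eta}\mathrm{KL}(\cdot,f_0)+o(n)\}$. The divergence has weakly compact sublevel sets, so as $\eta\downarrow0$ the infimum increases to the infimum over $\bigcap_\eta\mathcal C_\eta$. By the fact above, this is at least $K'$. Since $K'\sim K$, it suffices to show that, for small $\varepsilon$ and a suitable $\eta_1$,
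$$P\{N_n(\eta_1)\}\le\exp\{-(1-\gamma)nK+o(n)\}.\tag{A.6}$$

**Nested neighbourhoods.** Choose an integer $r$ and then $\kappa>0$ such that
$$\kappa(r+1)\le\tfrac14,\qquad\frac r{r+2}-\kappa(r+1)>1-\gamma.$$
A normal density scaled to unit $L^2(dx)$ norm is the square root of another normal density. By Lemma 1(a), it tends weakly to zero as its parameters leave compact sets.

Starting from $\mathcal H_0=\{N(0,I)\}$, we can therefore choose compact sets $\mathcal H_1,\dots,\mathcal H_r$ of normal densities with $\mathcal H_{i-1}\subset\operatorname{int}\mathcal H_i$, such that the $L^2(dx)$ cosine between any member of $\mathcal H_{i-1}$ and any member of $\partial\mathcal H_i$ is at most $\kappa/2$. Transport these sets by $x\mapsto\mu_*+\sigma x$, so that $\mathcal H_0=\{h_*\}$.

For $h\in\mathcal H_r$ write $h/g_0-1=d_h+b_h'V$ with $d_h\perp\mathcal T$. As $\sigma\to0$, the vectors $b_h$ stay bounded, and uniformly on $\mathcal H_r$,
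$$\int h\tilde h/g_0\sim g_0(\mu_*)^{-1}\int h\tilde h\asymp\sigma^{-p}.$$
Hence the cosines between the functions $d_h$ converge uniformly to the $L^2(dx)$ cosines. Fix $\sigma$ so small that they differ by at most $\kappa/2$, and that all covariance matrices in $\mathcal H_r$ are strictly smaller than those in $g_0$.

Use coordinates $(\alpha,\zeta,h)$ for the mixture
$$(1-\alpha\varepsilon)g_\xi+\alpha\varepsilon h,\qquad\xi=\xi_0+\varepsilon(b-\alpha b_h+\zeta).$$
The true density is $(1,0,h_*)$. For a large constant $L$, let
$$W_i=\{\varepsilon\le\alpha\le L,\ |\zeta|\le L,\ h\in\mathcal H_i\}.$$
The bounds of Assumption 1(ii) hold uniformly on $W_r$ with $\rho=\varepsilon$. By passing to subsequences, Lemma 3 applies uniformly there, with translated direction $\alpha d_h+\zeta'V$. The same bounds provide the envelopes needed in (F4).

For fixed small $\varepsilon$, choose $\eta_1$ with $W_r\subset\Gamma_{\eta_1}$. On $N_n(\eta_1)$, a maximizer $\hat f_i=(\alpha_i,\zeta_i,h_i)$ of $\ell$ over $W_i$ lies on the boundary for every $i=1,\dots,r$. There are two cases.

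*Case 1: some $\alpha_i=L$ or $|\zeta_i|=L$.* The likelihood of $\hat f_i$ is at least that of $f_0$. Apply (F4) to $(\hat f_i/f_0)^{1/2}$. By Lemma 3, the exponent is at least
$$\varepsilon^2\Big\{\tfrac14\inf\|d-\alpha_id_{h_i}-\zeta_i'V\|^2-o(1)\Big\},$$
where the infimum is over this part of the boundary. For large $L$ this exceeds $K$.

*Case 2: for every $i$, either $\alpha_i=\varepsilon$ or $h_i\in\partial\mathcal H_i$.* Put $u=2/(r+2)$ and $\tilde f_i=(u,\zeta_i,h_*)\in W_i$. The likelihood of $\hat f_i$ is at least that of $\tilde f_i$. Apply (F4) to $\prod_i(\hat f_i/\tilde f_i)^{1/2}$.

Along any sequence $\varepsilon\to0$ on which the coordinates converge, put $a_i=\lim\alpha_id_{h_i}$. Each $a_i$ is zero or a multiple of some $d_h$ with $h\in\partial\mathcal H_i$. The nonzero vectors among $d,a_1,\dots,a_r$ thus have pairwise cosines at most $\kappa$ in absolute value. In Lemma 3 the terms involving $\zeta_i$ cancel, and
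$$\begin{aligned}
-\varepsilon^{-2}\log\int f_0\prod_i(\hat f_i/\tilde f_i)^{1/2}\ &\to\ \Big(1-\frac{ru^2}2\Big)\|d\|^2+\frac12\sum_i\|a_i\|^2-\Big\|ud+\frac12\sum_ia_i\Big\|^2\\
&\ge\ \Big\{\frac r{r+2}-\kappa(r+1)\Big\}\|d\|^2+\Big\{\frac14-\kappa(r+1)\Big\}\sum_i\|a_i\|^2.
\end{aligned}$$
By the choice of $r$ and $\kappa$, the exponent in this case exceeds $(1-\gamma)K$ for small $\varepsilon$. The two cases together prove (A.6). ∎
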